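# Ramana Duals Beyond Nice Cones: Exact Duality for Quantum Relative Entropy Programming

Claude

*Autonomous unpublished manuscript*

**Key words and phrases:** Cone Optimization, Exact Duality, Facial Reduction, Nice Cones, Operator Perspective, Quantum Relative Entropy, Exponential Cone.

**AMS subject classifications:** 90C46, 90C25, 90C22, 47A63

## Abstract

Ramana's dual of a semidefinite program is written down directly from the data and has polynomial size. It attains the primal optimal value whenever that value is finite, with no constraint qualification. Its usual derivation requires a facially exposed, nice cone. The cones of entropy optimization have neither property.

We construct such a dual, and an exact Farkas lemma, for every program over a product of closed operator perspective cones of operator convex functions on $(0,\infty)$. It uses only the dual cones of the same family, at no more than twice the matrix order. This covers semidefinite, exponential, power and operator relative entropy constraints. It also covers quantum relative entropy constraints, after a lift from order $n$ to order $n^2$. As a consequence, feasibility of quantum relative entropy programs lies in NP ∩ co-NP in the real number model with exponentiation.

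We also determine which closed pointed convex cones have an exact dual, of any finite size, that depends continuously on the data. They are the cones whose normalized optimal value function is continuous on each of countably many closed sets covering the data space. Every such cone has a convex dual of Ramana's form. A nice cone in $\mathbb R^4$ fails the condition.

## 1 Introduction

We consider the cone program

$$v_P:=\sup_y\{\langle b,y\rangle : c-\mathcal A^*y\in K\},\tag{$\mathbb P$}$$

where $K$ is a closed convex cone in a Euclidean space $\mathcal V$ and $\mathcal A:\mathcal V\to\mathbb R^m$ is linear. Without a constraint qualification, CQ, the Lagrangian dual can have a gap or fail to attain its value. We seek a single cone program, built from $(\mathcal A,b,c)$ without solving anything, that has neither defect.

Our main result, Theorem 3.6, gives such a program of polynomial size when $K$ is a product of cones

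$$K_n(f):=\operatorname{cl}\big\{(X,Y,T): X,Y\succ0,\ T\succeq X^{1/2}f(X^{-1/2}YX^{-1/2})X^{1/2}\big\}.\tag{1.1}$$

Here $X,Y,T$ are Hermitian of order $n$, and $f$ is operator convex on $(0,\infty)$. The choice $f=-\log$ gives the operator relative entropy cone and, for $n=1$, the exponential cone. The choice $f(\lambda)=-\lambda^\alpha$, $0<\alpha<1$, gives matrix geometric means and power constraints. Corollaries 3.8 and 3.9 carry Ramana's duality theorem and his real number complexity theorem over to quantum relative entropy programs. The first uses a lift of order $n^2$, and the second allows exponentiation as a basic operation.

Our second result, Theorem 4.2, characterizes the closed pointed convex cones that have a finite exact dual depending continuously on the data. There we ask neither for an explicit formula nor for efficiency.

### 1.1 Background and Motivation

Borwein and Wolkowicz [2] obtain strong duality by replacing $K$ with the minimal face of the problem. That face must first be found. For semidefinite programming, SDP, Ramana [20] built the search into the dual; see [21] for the connection and [11] for a different construction.

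Tunçel and Wolkowicz [23, Properties 2.28] isolate three properties behind Ramana's approach:

1. The cone is facially exposed.
2. The cone is *nice*: $F^*=K^*+F^\perp$ for every face $F$.
3. Tangent spaces can be described by a block matrix constraint of twice the order.

They observe that strictly feasible slices of semidefinite cones inherit these properties. Pataki [18] derives extended duals for nice cones in terms of tangent spaces, and Naldi and Sinn [16] study infeasibility certificates for nice cones. Pólik and Terlaky [19] treat symmetric cones. Hu [8] recently gave an exact dual for second order cone programs that uses only Lorentz cones. For arbitrary closed convex cones, Liu and Pataki [15] obtain an exact dual over the cone of facial reduction sequences. That cone is convex, but it is generally not closed, and it is defined through the faces of $K$.

Entropy optimization [3, 7] lies outside the nice setting. The exponential cone already has a nonexposed face [14]. The cones (1.1) have efficient barriers [6], and strict feasibility fails in applications such as key rates in quantum cryptography [9]. To our knowledge, no explicit exact dual of polynomial size was known for these programs, even for products of exponential cones.

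We show that the first two properties are not necessary for a dual of Ramana's form, and that together they are not sufficient. The construction has two ingredients. We write $K$ as a linear image of a smaller, nonclosed cone, on which more equations can be deduced. We then use the integral representation of $f$ to show that a block constraint of twice the order deduces enough of them.

### 1.2 Outline

Section 2 reduces exact duality to a statement about subspaces and describes the cones (1.1). Section 3 constructs the dual, with applications in Section 3.4. Section 4 contains the characterization and the counterexample. Section 5 concludes.

## 2 Notation and Preliminary Results

We write $\mathbb H^n$ for the Hermitian matrices with the trace inner product, $\mathcal R(\cdot)$ for the range, and $\|\cdot\|$ for the Euclidean or Frobenius norm. A star denotes the dual of a cone, or the adjoint of a map or matrix. Matrix operations on triples act on each component. For $g\in\mathbb R^3$ we put $g\otimes X:=(g_1X,g_2X,g_3X)$.

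### 2.1 Subspace Form of Exact Duality

Let $\mathcal L_P:=\mathcal R(\mathcal A^*)+\mathbb Rc$, so that $\mathcal L_P^\perp=\{w:\mathcal Aw=0,\ \langle c,w\rangle=0\}$. The following homogenization is standard.

**Lemma 2.1**

1. *If $x\in(\mathcal L_P\cap K)^*$ and $\mathcal Ax=b$, then $v_P\le\langle c,x\rangle$. If $v_P$ is finite, some such $x$ gives equality.*
2. *$(\mathbb P)$ is infeasible if and only if some $x\in(\mathcal L_P\cap K)^*$ has $\mathcal Ax=0$ and $\langle c,x\rangle=-1$.*

**Proof.** The inequality in part 1 and sufficiency in part 2 follow from $\langle x,c-\mathcal A^*y\rangle\ge0$ for feasible $y$.

Call $(\tau,y)$ admissible if $\tau c-\mathcal A^*y\in K$. A linear function that is nonnegative on admissible pairs vanishes whenever $\tau c-\mathcal A^*y=0$. It therefore equals $\langle x,\tau c-\mathcal A^*y\rangle$ for some $x\in(\mathcal L_P\cap K)^*$.

If $(\mathbb P)$ is infeasible, apply this to the function $-\tau$. If $v_P$ is finite, apply it to $\tau v_P-\langle b,y\rangle$. To see that the latter is nonnegative at an admissible pair, fix $r>|\tau|$. For every feasible $\hat y$, the point $(y+r\hat y)/(\tau+r)$ is feasible, so $\langle b,y\rangle+r\langle b,\hat y\rangle\le(\tau+r)v_P$. Now let $\langle b,\hat y\rangle\to v_P$. ■

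**Definition 2.2** *$K$ has a* Ramana dual *with $k$ levels if there is a closed convex cone $\mathcal C\subseteq\mathcal V^{k+1}\times\mathbb R^q$ such that, for every subspace $\mathcal L$,*

$$(\mathcal L\cap K)^*=\mathcal L^\perp+\{x:(w_1,\dots,w_k,x,\eta)\in\mathcal C\text{ for some }w_i\in\mathcal L^\perp,\ \eta\in\mathbb R^q\}.\tag{2.1}$$

By Lemma 2.1, the program

$$\inf\{\langle c,x\rangle:\mathcal Ax=b,\ \mathcal Aw_i=0,\ \langle c,w_i\rangle=0\ (i\le k),\ (w_1,\dots,w_k,x,\eta)\in\mathcal C\}\tag{2.2}$$

then satisfies weak duality and attains $v_P$ whenever $v_P$ is finite. With $b=0$ it gives an exact Farkas lemma.

### 2.2 Perspective Cones

Adding an affine function to $f$ changes $K_n(f)$ by an invertible map $T\mapsto T+\alpha X+\beta Y$. Except where we write $-\log$ explicitly, we therefore assume $f(1)=f'(1)=0$. Then there is a finite positive measure $\mu$ on $[0,1]$ with

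$$f(\lambda)=\int\frac{(\lambda-1)^2}{1-s+s\lambda}\,d\mu(s);$$

see [13, 6]. Let $\mathcal V^+$ be the set of triples $z=(X,Y,T)$ with $X,Y\succ0$. On $\mathcal V^+$, the slack in (1.1) is

$$\Delta(z):=T-\int(Y-X)M_s^{-1}(Y-X)\,d\mu(s),\qquad M_s:=(1-s)X+sY.\tag{2.3}$$

By Schur complements, $\Delta$ is concave in the Löwner order. It is also continuous and positively homogeneous. Hence $K_n=K_n(f)$ is a convex cone of positive semidefinite triples, and $K_n\cap\mathcal V^+=\{z:\Delta(z)\succeq0\}$.

**Lemma 2.3** *$K_n$ is the set of sums $\sum_{i=1}^{2n}g_i\otimes\xi_i\xi_i^*$ with $g_i\in K_1$ and unit vectors $\xi_i\in\mathbb C^n$. Consequently,*

$$K_n^*=\{(U,V,S):S\succeq0,\ U+\lambda V+f(\lambda)S\succeq0\ \ \forall\lambda>0\},\tag{2.4}$$

*and $AK_rA^*\subseteq K_n$ and $AK_r^*A^*\subseteq K_n^*$ for every $A\in\mathbb C^{n\times r}$.*

**Proof.** Let $z\in K_n\cap\mathcal V^+$. Diagonalizing $X^{-1/2}YX^{-1/2}$ and $\Delta(z)$ writes $z$ as a sum of $n$ terms $(1,\lambda,f(\lambda))\otimes\xi\xi^*$ and $n$ terms $(0,0,1)\otimes\xi\xi^*$. The set of sums in the statement is closed, since $g_i\ge0$ and $\sum g_i=(\operatorname{tr}X,\operatorname{tr}Y,\operatorname{tr}T)$. So it contains $K_n$.

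Conversely, for $g\in K_1$, a unit vector $\xi$ and $\epsilon>0$, the commuting triple $g\otimes\xi\xi^*+\epsilon(I,I,0)$ lies in $K_n$. Let $\epsilon\to0$ and use convexity. The remaining assertions follow from this description of the generators. ■

In particular, $X\succeq0$ if and only if $(X,X,0)\in K_n$. Semidefinite constraints thus need no separate treatment.

**Example 2.4** The dual of $K_{\exp}:=K_1(-\log)$ consists of the $(\alpha,\beta,\sigma)$ with $\sigma\ge0$ and $\alpha+\beta\lambda-\sigma\log\lambda\ge0$ for all $\lambda>0$. Here $\beta=0$ forces $\sigma=0$. So the face $F=\{0\}\times\mathbb R^2_+$ has $(0,0,1)\in F^*\setminus(K_{\exp}^*+F^\perp)$, and its ray through $(0,1,0)$ is not exposed in $K_{\exp}$. A construction that only enlarges $K^*$ by elements of $F^\perp$ cannot be exact for this cone.

A *perspective cone of order $n$* is a product $K=\prod_jK_{n_j}(f_j)$ with $\sum n_j=n$. Let $\mathcal B$ be the algebra of block diagonal complex matrices with block orders $n_j$. We identify $\mathcal V$ with the triples of Hermitian elements of $\mathcal B$, and define $\mathcal V^+$ and $\Delta$ blockwise. We put $K^{[2]}:=\prod_jK_{2n_j}(f_j)$.

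### 2.3 The Regular Part

Define

$$K^{\rm reg}:=\{(X,Y,T)\in K:\mathcal R(T)\subseteq\mathcal R(X)=\mathcal R(Y)\}.$$

Ranges add under sums of positive semidefinite matrices, so $K^{\rm reg}$ is a convex cone. It contains $K\cap\mathcal V^+$. For each block let

$$g^1:=(0,0,1),\qquad g^2:=\Big(1,0,\lim_{\lambda\downarrow0}f(\lambda)\Big),\qquad g^3:=\Big(0,1,\lim_{\lambda\to\infty}f(\lambda)/\lambda\Big),$$

where a vector with an infinite entry is replaced by $0$. Let $\hat K:=K^4$, a perspective cone of order $4n$. Define blockwise

$$\pi(z^0,z^1,z^2,z^3):=z^0+\sum_{a=1}^3g^a\otimes X^a,\qquad z^a=(X^a,Y^a,T^a).$$

**Lemma 2.5** $\pi(\hat K^{\rm reg})=K$.

**Proof.** Each $g^a$ lies in $K_1$, so the image is a convex subcone of $K$. It suffices to show that it contains every generator $g\otimes\xi\xi^*$ from Lemma 2.3.

If the first two entries of $g$ are positive, the generator lies in $K^{\rm reg}$. Otherwise, taking limits in $T\ge Xf(Y/X)$ shows that $g$ is a nonnegative combination of $g^1,g^2,g^3$. Each $g^a\otimes\xi\xi^*$ lies in the image because $(1,1,0)\otimes\xi\xi^*\in K^{\rm reg}$. ■

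## 3 Exact Duality for Perspective Cones

### 3.1 A Block Constraint of Twice the Order

Let $K$ be a perspective cone. Define $\mathcal T(K)$ to be the set of $(u,v)\in\mathcal V^2$ for which there are positive semidefinite $G,H\in\mathcal B$, a triple $W\in\mathcal B^3$ and $Z\in\mathcal V$ with

$$u-(G,H,0)\in K^*,\qquad \begin{bmatrix}u+(H,G,G+H)&W^*\\ W&Z\end{bmatrix}\in(K^{[2]})^*,\qquad v=W+W^*.\tag{3.1}$$

The $2\times2$ array is formed in each block and each component. With $G=H=0$, this is the analogue of Ramana's constraint [23, Lemma 2.27]. The variables $G,H$ pass kernel information from $X$ or $Y$ to all three components, which is valid on the regular part. Note that $G,H\succeq0$ is the same as $(G,H,0)\in K^*$.

**Lemma 3.1** *If $(u,v)\in\mathcal T(K)$, $z\in K^{\rm reg}$ and $\langle u,z\rangle=0$, then $\langle v,z\rangle=0$.*

**Proof.** The first condition in (3.1) gives $\langle G,X\rangle=\langle H,Y\rangle=0$. By the range conditions, $G$ and $H$ annihilate each of $X,Y,T$. So the upper left entry of the array is orthogonal to $z$.

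Pair the array with $\begin{bmatrix}z&tz\\ tz&t^2z\end{bmatrix}$, which lies in $K^{[2]}$ by Lemma 2.3. We get $t\langle v,z\rangle+t^2\langle Z,z\rangle\ge0$ for all real $t$. ■

To show that (3.1) produces enough vectors $v$, we need a Gram representation of $K_n^*$. Consider a single block. For $\Gamma\in\mathbb C^{n\times r}$ and $C\in L^2(\mu;\mathbb C^{n\times r})$, put $N_s:=\Gamma^*C_s+C_s^*\Gamma$ and

$$\Phi(\Gamma,C):=\Big(\int\big[(1-s)C_s^*C_s+N_s\big]d\mu,\ \int\big[sC_s^*C_s-N_s\big]d\mu,\ \Gamma^*\Gamma\Big)\in(\mathbb H^r)^3.$$

For $z$ of order $r$ with $X,Y\succ0$, completing the square in (2.3) gives

$$\langle\Phi(\Gamma,C),z\rangle=\operatorname{tr}\Gamma\Delta(z)\Gamma^*+\int\big\|\big(C_s-\Gamma(Y-X)M_s^{-1}\big)M_s^{1/2}\big\|^2d\mu.\tag{3.2}$$

In particular, $\Phi(\Gamma,C)\in K_r^*$. This completion of squares is the one behind variational formulas for relative entropy, such as Kosaki's [12].

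**Lemma 3.2** *For every $(U,V,S)\in K_n^*$ there are $C\in L^2(\mu;\mathbb C^{n\times n})$ and $U',V'\succeq0$ with*

$$(U,V,S)=\Phi(S^{1/2},C)+(U',V',0).$$

**Proof.** Write $\Phi(S^{1/2},C)=(U_C,V_C,S)$, and let

$$\Omega:=\{(A,B):A\succeq U_C,\ B\succeq V_C\text{ for some }C\}.$$

For each $\xi$, the functions $\xi^*U_C\xi$ and $\xi^*V_C\xi$ are convex and continuous in $C$, hence weakly lower semicontinuous. Thus $\Omega$ is convex. Also $\operatorname{tr}(U_C+V_C)=\|C\|_{L^2}^2$. The witnesses $C$ for a convergent sequence in $\Omega$ are therefore bounded, and a weak limit point of them shows that $\Omega$ is closed.

Suppose $(U,V)\notin\Omega$. Then there are Hermitian $X,Y$ with

$$\langle U,X\rangle+\langle V,Y\rangle<\inf_{(A,B)\in\Omega}\big(\langle A,X\rangle+\langle B,Y\rangle\big).$$

Necessarily $X,Y\succeq0$. Adding $\epsilon I$ to both does not decrease the right side, so we may take $X,Y\succ0$. Choose $T$ with $\Delta(X,Y,T)=0$, and let $C_s=S^{1/2}(Y-X)M_s^{-1}$. By (3.2), the right side is at most $-\langle S,T\rangle$. So $(U,V,S)$ is negative at $(X,Y,T)\in K_n$, a contradiction. ■

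**Lemma 3.3** *Let $u=(U,V,S)\in K^*$ and $z\in\mathcal V^+$. There is $v$ with $(u,v)\in\mathcal T(K)$ and*

$$\langle v,z\rangle=2\|S^{1/2}\Delta(z)\|^2.$$

**Proof.** It suffices to treat one block. Let $\Gamma=S^{1/2}$, take $C,U',V'$ from Lemma 3.2, and set

$$\Gamma':=\Gamma\Delta(z),\qquad C'_s:=\Gamma'(Y-X)M_s^{-1}.$$

Define $W,Z$ by

$$\begin{bmatrix}\Phi(\Gamma,C)&W^*\\ W&Z\end{bmatrix}:=\Phi\big([\Gamma\ \ \Gamma'],[C\ \ C']\big)\in K_{2n}^*.$$

Adding $(U',V',0)$ to the upper left entry preserves membership. So (3.1) holds with $G=H=0$ and $v=W+W^*$. For real $t$,

$$\Phi(\Gamma+t\Gamma',C+tC')=\Phi(\Gamma,C)+tv+t^2Z.$$

Pair this with $z$ and use (3.2). By the choice of $C'$, the integral does not depend on $t$. Comparing coefficients of $t$ gives $\langle v,z\rangle=2\operatorname{Re}\operatorname{tr}\Gamma\Delta(z)\Gamma'^*=2\|\Gamma\Delta(z)\|^2$. ■

### 3.2 A Subspace Constraint Qualification

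Call a subspace $\mathcal N\subseteq\mathcal V$ *saturated* if $u\in\mathcal N$ and $(u,v)\in\mathcal T(K)$ imply $v\in\mathcal N$. The next result takes the place of the subspace CQ for nice cones in [23, Corollary 3.9].

**Proposition 3.4** *Let $K$ be a perspective cone, $\mathcal N$ a saturated subspace, and $E:=\mathcal N^\perp$. Then*

$$(E\cap K^{\rm reg})^*=K^*+\mathcal N.$$

**Proof.** The inclusion $\supseteq$ is clear, as is the case $E=\{0\}$. Let $x\in(E\cap K^{\rm reg})^*$.

*Step 1. We may assume that the ranges of the components of the elements of $E$ span $\mathbb C^n$.* Their span is the range of a block diagonal isometry $J$. Let $K'$ be the perspective cone with the same functions and the reduced block orders, and let $E':=J^*EJ$. Then $E=JE'J^*$.

By Lemma 2.3, the map $J(\cdot)J^*$ sends $K'^{\rm reg}$, $K'^*$ and $\mathcal T(K')$ into $K^{\rm reg}$, $K^*$ and $\mathcal T(K)$. Hence $E'^\perp=\{u':Ju'J^*\in\mathcal N\}$ is saturated, and $J^*xJ\in(E'\cap K'^{\rm reg})^*$. If $J^*xJ-u'\in E'^\perp$ with $u'\in K'^*$, then $x-Ju'J^*\in\mathcal N$. So it suffices to treat $K'$ and $E'$.

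*Step 2. The set $E^+:=E\cap\mathcal V^+$ is nonempty.* Otherwise, separation gives $G,H\succeq0$ in $\mathcal B$ with $Q:=G+H\ne0$ and $u:=(G,H,0)\in\mathcal N$. For any $\Gamma_1,\Gamma_2,\Gamma_3\in\mathcal B$, put $W_a=\Gamma_aQ$ and $Z_a=\Gamma_aQ\Gamma_a^*$. Then (3.1) holds, because each component of the array is positive semidefinite. Saturation gives

$$\operatorname{Re}\operatorname{tr}(\Gamma_1QX+\Gamma_2QY+\Gamma_3QT)=0\qquad\forall(X,Y,T)\in E.$$

So $QX=QY=QT=0$ on $E$. By Step 1, $Q=0$, a contradiction.

*Step 3. We find a multiplier.* Let $\Theta\in\mathcal B$ be the orthogonal projector onto the span of the ranges of $\Delta(z)$, $z\in E^+$. Let $\mathcal H$ be the space of Hermitian elements of $\Theta\mathcal B\Theta$, which may be $\{0\}$. The set

$$\{(\langle x,z\rangle+r,\ D-\Delta(z)):z\in E^+,\ r>0,\ D\in\mathcal H,\ D\succeq0\}\subseteq\mathbb R\times\mathcal H$$

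is convex, by concavity of $\Delta$. It misses the origin, because $z\in E^+$ and $\Delta(z)\succeq0$ imply $z\in K^{\rm reg}$. Separation gives $\sigma\ge0$ and $0\preceq S\in\mathcal H$, not both zero, with

$$\sigma\langle x,z\rangle\ge\langle S,\Delta(z)\rangle\qquad\forall z\in E^+.$$

The right side is finite and concave on the open convex set $\mathcal V^+$, which meets $E$. Fenchel's duality theorem [22, Theorem 31.1] therefore gives $u\in\mathcal V$ with

$$u-\sigma x\in\mathcal N,\qquad\langle u,z\rangle\ge\langle S,\Delta(z)\rangle\quad\forall z\in\mathcal V^+.$$

The inequality shows that $u\in K^*$. Since $T$ is unrestricted on $\mathcal V^+$, it also shows that the third component of $u$ is $S$.

*Step 4. We have $\sigma>0$.* If $\sigma=0$, then $u\in\mathcal N$. Lemma 3.3 and saturation give $S\Delta(z)=0$ for every $z\in E^+$. Hence $S=S\Theta=0$, a contradiction. Therefore $x\in u/\sigma+\mathcal N$. ■

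Starting from any subspace $\mathcal N_0$, define

$$\mathcal N_i:=\mathcal N_0+\{v:(u,v)\in\mathcal T(K)\text{ for some }u\in\mathcal N_{i-1}\}.\tag{3.3}$$

**Lemma 3.5** *Let $K$ have order $n$. The $\mathcal N_i$ are increasing subspaces, $\mathcal N_{3n}$ is saturated, and $\mathcal N_i^\perp\cap K^{\rm reg}=\mathcal N_0^\perp\cap K^{\rm reg}$ for all $i$.*

**Proof.** Let $\mathcal W_0=\{0\}$, and let $\mathcal W_i$ be the set of $W$ that occur in (3.1) with some $u\in\mathcal N_{i-1}$. If $\mathcal N_{i-1}$ is a subspace, then $\mathcal W_i$ is closed under addition. It is also closed under $W\mapsto\Gamma W$ for $\Gamma\in\mathcal B$, by congruence with $\operatorname{Diag}(I,\Gamma)$. By induction, the $\mathcal N_i$ are subspaces and both sequences increase.

View block $j$ of $W$ as an $n_j\times3n_j$ matrix. A set with these two closure properties consists of all $W$ whose rows in each block $j$ lie in a fixed subspace of $\mathbb C^{3n_j}$. The sequence $\mathcal W_i$ can thus increase strictly at most $3n$ times. So $\mathcal N_{i+1}=\mathcal N_i$ for some $i\le3n$, and the sequence is constant and saturated from then on.

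The last assertion follows from Lemma 3.1 by induction. ■

### 3.3 The Extended Dual

**Theorem 3.6** *Let $K$ be a perspective cone of order $n$, let $\hat K$ and $\pi$ be as in Section 2.3, and put $k:=12n$ and $v_0:=0$. Consider*

$$\begin{array}{rll}\inf&\langle c,x\rangle\\ \text{s.t.}&\mathcal Ax=b,\quad\pi^*x+v_k\in\hat K^*,\\ &\mathcal Aw_i=0,\quad\langle c,w_i\rangle=0,&i=1,\dots,k,\\ &(\pi^*w_i+v_{i-1},\ v_i)\in\mathcal T(\hat K),&i=1,\dots,k.\end{array}\tag{$\mathbb{ED}$}$$

*For all data $(\mathcal A,b,c)$:*

1. *Every feasible solution of $(\mathbb{ED})$ has $\langle c,x\rangle\ge v_P$.*
2. *If $v_P$ is finite, then $(\mathbb{ED})$ attains the value $v_P$.*
3. *$(\mathbb P)$ is infeasible if and only if $(\mathbb{ED})$ with $b=0$ has a feasible solution with $\langle c,x\rangle=-1$.*

*Written out through (3.1), $(\mathbb{ED})$ is a Ramana dual with $O(n\dim\mathcal V)$ scalar variables. Its constraints are linear equations and memberships in the cones $K_{n_j}(f_j)^*$ and $K_{2n_j}(f_j)^*$.*

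**Proof.** Let $\mathcal L$ be any subspace of $\mathcal V$. Run (3.3) for $\hat K$, starting from $\mathcal N_0:=\pi^*(\mathcal L^\perp)$. Then $\mathcal N_0^\perp=\pi^{-1}(\mathcal L)$. Lemmas 2.5 and 3.5 give

$$\mathcal L\cap K=\pi(\mathcal N_0^\perp\cap\hat K^{\rm reg})=\pi(\mathcal N_k^\perp\cap\hat K^{\rm reg}).$$

Since $\hat K$ has order $4n$, the subspace $\mathcal N_k$ is saturated. By Proposition 3.4,

$$x\in(\mathcal L\cap K)^*\iff\pi^*x\in\hat K^*+\mathcal N_k.$$

Unwinding (3.3), the right side says that there are $w,w_1,\dots,w_k\in\mathcal L^\perp$ and $v_1,\dots,v_k$ with

$$\pi^*(x+w)+v_k\in\hat K^*,\qquad(\pi^*w_i+v_{i-1},v_i)\in\mathcal T(\hat K)\quad(i\le k).$$

This is (2.1). Parts 1–3 follow from Lemma 2.1 with $\mathcal L=\mathcal L_P$. Each of the $k$ levels has $O(\dim\mathcal V)$ variables. ■

### 3.4 Relative Entropy Programs

#### 3.4.1 Quantum Relative Entropy

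For $X,Y\succeq0$, let $D(X\|Y):=\operatorname{tr}X(\log X-\log Y)$ if $\mathcal R(X)\subseteq\mathcal R(Y)$, and $D(X\|Y):=+\infty$ otherwise. This function is lower semicontinuous. For positive definite arguments it has a well known expression through an operator perspective [5, 7]. That expression loses points with singular $Y$, which matter for exact duality. One more semidefinite variable recovers them.

Let $\omega:=\sum_le_l\otimes e_l\in\mathbb C^{n^2}$, and let $\bar Y$ be the entrywise conjugate of $Y$.

**Lemma 3.7** *Let $X,Y\in\mathbb H^n$ and $t\in\mathbb R$. Then $X,Y\succeq0$ and $D(X\|Y)\le t$ if and only if there are $G,T\in\mathbb H^{n^2}$ with*

$$(X\otimes I-G,\ I\otimes\bar Y,\ T)\in K_{n^2}(-\log),\quad G\succeq0,\quad G\omega=0,\quad\omega^*T\omega\le t.\tag{3.4}$$

**Proof.** Either condition implies $X,Y\succeq0$. Take spectral decompositions $X=\sum\alpha_ip_ip_i^*$ and $Y=\sum\beta_jq_jq_j^*$. Let $\Pi_{ij}$ be the projector onto $p_i\otimes\bar q_j$, so that $\omega^*\Pi_{ij}\omega=|p_i^*q_j|^2$.

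If $D(X\|Y)\le t$, put

$$G:=\sum_{i,j:\ \beta_j=0}\alpha_i\Pi_{ij},\qquad T:=\sum_{i,j:\ \beta_j>0}\alpha_i\log(\alpha_i/\beta_j)\,\Pi_{ij},$$

with $0\log0=0$. The membership in (3.4) follows from Lemma 2.3. The range condition gives $G\omega=0$, and $\omega^*T\omega=D(X\|Y)$. When $X,Y\succ0$, this $T$ is exactly the perspective of $-\log$ at $(X\otimes I,I\otimes\bar Y)$.

Conversely, assume (3.4). For $\epsilon>0$, choose $\delta>0$ with $\delta G\preceq\epsilon I$. Add to the triple in (3.4) the cone elements $(1,\delta,-\log\delta)\otimes G$, $(0,\epsilon I-\delta G,0)$ and $(\epsilon I,\epsilon I,0)$. This gives

$$\big((X+\epsilon I)\otimes I,\ I\otimes(\bar Y+2\epsilon I),\ T-(\log\delta)G\big)\in K_{n^2}(-\log).$$

By the positive definite case, $D(X+\epsilon I\|Y+2\epsilon I)\le\omega^*T\omega\le t$. Let $\epsilon\downarrow0$. ■

By a *quantum relative entropy program* we mean the optimization of a linear function subject to finitely many constraints of the forms

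$$D(X\|Y)\le t,\qquad(X,Y,T)\in K_n(-\log),\qquad X\succeq0,$$

whose arguments are affine in the variables. Lemma 3.7 rewrites it as a program $(\mathbb P)$ with the same feasible values of the original variables. Theorem 3.6 now gives the following.

**Corollary 3.8** *Every quantum relative entropy program has an explicit dual of polynomial size with properties 1–3 of Theorem 3.6. If $n$ is the largest matrix order in the program, the dual uses only the cones $K_r(-\log)^*$ with $r\le2n^2$.* ■

#### 3.4.2 Complexity

We use the real number model of [1], with $\exp$ added as a basic operation.

**Corollary 3.9** *In this model, feasibility of quantum relative entropy programs lies in* NP ∩ co-NP.

**Proof.** For feasibility, guess the variables of the lifted program and the decompositions in Lemma 2.3. Each membership in $K_{\exp}$ takes at most one exponentiation.

For infeasibility, guess a solution of the system in Theorem 3.6, part 3. By (2.4), it remains to certify statements of the form

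$$M(\theta):=U+e^\theta V-\theta S\succeq0\qquad\forall\theta\in\mathbb R,$$

with matrices of some order $r$. This holds if and only if every coefficient $p(\theta)$ of $\tau\mapsto\det(\tau I+M(\theta))$ is nonnegative on $\mathbb R$. Each $p$ is a polynomial of degree at most $r$ in $(\theta,e^\theta)$, and it can be computed by interpolation.

For $p\not\equiv0$, put $p_0=p$ and $p_{i+1}=p_i'-a_ip_i$, where the $a_i$ run through $0,\dots,r$, each taken $r+1$ times. The sequence reaches zero within $(r+1)^2$ steps. Its last nonzero member is a multiple of an exponential and has no zeros. For each earlier member, $e^{-a_i\theta}p_i$ is strictly monotone on every interval cut out by the zeros of $p_{i+1}$. So each member has at most $(r+1)^2$ zeros.

The signs of $p_i$ at the zeros of $p_{i+1}$ and near $\pm\infty$ determine which of these intervals contain a zero of $p_i$. The signs near $\pm\infty$ can be read from the coefficients. Guessed lists of all the zeros can therefore be verified backwards in polynomial time. Finally, test $p_0$ at one point of each interval cut out by its zeros. ■

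#### 3.4.3 Exponential Cones

For scalar constraints, the blocks of order two can be removed. The splitting of $u$ in (3.5) is adapted from Hu's construction for Lorentz cones [8].

**Corollary 3.10** *If $K=K_{\exp}^n$, there is a dual of polynomial size with properties 1–3 of Theorem 3.6 that uses only linear and exponential cone constraints. For rational data, infeasibility of an exponential cone system reduces in polynomial time to feasibility of another such system.*

**Proof.** Use the coordinates of Example 2.4. The regular part of $K_{\exp}$ consists of $0$ and the points with $X,Y>0$. For $u=(\alpha,\beta,\sigma)$, write $u(\lambda)=\alpha+\beta\lambda-\sigma\log\lambda$ and $\rho u:=(-\sigma,\beta,0)$. In each block, replace (3.1) by

$$u=\sum_{i=1}^4u^i+(G,H,0),\qquad v=u^1-u^2+\rho(u^3-u^4)+r,\tag{3.5}$$

where $u^i\in K_{\exp}^*$, $G,H\ge0$ and $\|r\|_\infty\le G+H$.

Lemma 3.1 still holds. Indeed, if $u$ vanishes at a nonzero regular point $z$, then $G=H=0$, and each $u^i(\lambda)$ attains the minimum value $0$ at $\lambda=Y/X$. Its derivative vanishes there, which says that $\langle\rho u^i,z\rangle=0$.

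Conversely, for $u\in K_{\exp}^*$, the vectors $v$ in (3.5) span $(K_{\exp}^{\rm reg}\cap u^\perp)^\perp$. This is trivial for $u=0$. For $u\ne0$ there are two cases.

- If $u(\lambda)$ has a zero, then $\sigma>0$. The space has dimension at most two, and it contains the independent vectors $u$ and $\rho u$.
- If $u(\lambda)$ has no zero, we can arrange $G+H>0$, so the vectors $v$ span $\mathbb R^3$. Take $(G,H)=(\alpha,\beta)$ if $\sigma=0$, and $(G,H)=(\min_\lambda u(\lambda),0)$ if $\sigma>0$.

The new relation is a convex cone that is symmetric in $v$. So the sets (3.3) built from it are increasing subspaces of $\mathbb R^{12n}$, and they stabilize within $12n$ steps. By the spanning property and Lemma 3.1, the last one is saturated in the original sense. The proof of Theorem 3.6 now applies.

Finally, $(\alpha,\beta,\sigma)\in K_{\exp}^*$ if and only if $(\sigma,\beta,\alpha+\sigma)\in K_{\exp}$, and all added coefficients are fixed integers. ■

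## 4 Existence and Failure of Exact Duals

### 4.1 A Characterization

Now let $K$ be any closed pointed convex cone. Put $N:=\dim\mathcal V$ and fix $e\in\operatorname{int}K^*$. We allow duals of a very general kind, convex or not.

**Definition 4.1** *$K$ has an* exact dual *if, for each $m$, there are continuous maps $\varphi,\Psi$ and a closed set $C$, all in finite dimensions, such that*

$$v_P=\inf_\eta\{\varphi(\mathcal A,b,c,\eta):\Psi(\mathcal A,b,c,\eta)\in C\}$$

*for every feasible $(\mathbb P)$, with attainment when $v_P$ is finite. It has an* exact alternative *if, for each $m$, some system $\Psi(\mathcal A,c,\eta)\in C$ of this kind is solvable precisely when $(\mathbb P)$ is infeasible.*

For $w=(w_1,\dots,w_N)\in\mathcal V^N$ and $x\in\mathcal V$, define the normalized optimal value

$$h(w,x):=\min\{\langle x,z\rangle:z\in K,\ \langle e,z\rangle\le1,\ \langle w_i,z\rangle=0\ \forall i\}.$$

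**Theorem 4.2** *For a closed pointed convex cone $K$, the following are equivalent.*

1. *$K$ has a Ramana dual with $N$ levels and one auxiliary variable.*
2. *$K$ has an exact dual.*
3. *$K$ has an exact alternative.*
4. *$\mathcal V^{N+1}$ is a countable union of closed sets such that the restriction of $h$ to each is continuous.*
5. *The set $\mathcal Z:=\{(w,x):x\in(K\cap\{w_1,\dots,w_N\}^\perp)^*\}$ is $\sigma$-compact.*

**Proof.** In Euclidean spaces, closed sets and semialgebraic sets are $\sigma$-compact. The property is preserved by finite unions, finite intersections, and continuous images and preimages.

*$1\Rightarrow2,3$.* Use (2.2) and Lemma 2.1.

*$2\Rightarrow5$.* Take $m=N$, $c=0$ and $b=\mathcal Ax$. Then $v_P\le0$ if and only if $x\in(\mathcal R(\mathcal A^*)\cap K)^*$. By part 2, this is the projection of a closed condition on $(\mathcal A,x,\eta)$. The relation $\mathcal R(\mathcal A^*)=\{w_1,\dots,w_N\}^\perp$ is semialgebraic. So $\mathcal Z$ is the projection of a $\sigma$-compact set.

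*$3\Rightarrow5$.* We have $(w,x)\in\mathcal Z$ if and only if the affine set $\{z:\langle w_i,z\rangle=0\ \forall i,\ \langle x,z\rangle=-1\}$ misses $K$. This happens when the set is empty, or when it equals $c+\mathcal R(\mathcal A^*)$ for some infeasible $(\mathcal A,c)$ with $m=N$. Both conditions define $\sigma$-compact sets.

*$4\Leftrightarrow5$.* Part 4 implies part 5 because $\mathcal Z=h^{-1}(0)$. Conversely, $h\le\gamma$ is a closed condition on $(w,x,\gamma)$, by compactness. Also, $h\ge\gamma$ if and only if $\gamma\le0$ and $(w,x-\gamma e)\in\mathcal Z$. So part 5 makes the graph of $h$ a countable union of compact sets. A function with compact graph has a compact domain and is continuous.

*$5\Rightarrow1$.* Let $\mathcal D$ be the set of $(w,x)$ such that $(\langle w_1,z\rangle,\dots,\langle w_N,z\rangle,\langle x,z\rangle)$ is lexicographically nonnegative for every $z\in K$. This convex cone is the facial reduction cone of [15]. It is the intersection of $N+1$ linear preimages of $\mathcal Z$, so it is $\sigma$-compact.

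We first verify (2.1) with $\mathcal D$ in place of $\mathcal C$. The inclusion $\supseteq$ is clear. For the other, start with $F_0=K$. While $\mathcal L\cap\operatorname{relint}F_{i-1}=\emptyset$, choose $w_i\in(\mathcal L^\perp\cap F_{i-1}^*)\setminus F_{i-1}^\perp$ by [22, Theorem 20.2], and set $F_i=F_{i-1}\cap w_i^\perp$. Within $N$ steps we reach a face $F$ whose relative interior meets $\mathcal L$. Set the remaining $w_i$ to zero. Then $(w,x)\in\mathcal D$ for all $x\in F^*$, and $(\mathcal L\cap K)^*=(\mathcal L\cap F)^*=\mathcal L^\perp+F^*$ by [22, Corollary 16.4.2].

It remains to write $\mathcal D$ as the projection of a closed convex cone; compare [10]. Let $\mathcal D=\bigcup_jQ_j$ with $Q_j$ compact. Choose $\epsilon_j>0$ so that $\epsilon_jQ_j$ lies in the ball of radius $1/j$. The set $\{0\}\cup\bigcup_j\epsilon_jQ_j$ is compact, and so is its convex hull $Q$. Hence $\mathcal C:=\operatorname{cone}(Q\times\{1\})$ is closed and convex, and it projects onto $\operatorname{cone}Q=\mathcal D$. ■

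**Corollary 4.3** *Every closed pointed convex cone that is definable in an o-minimal expansion of the real field has a Ramana dual.*

**Proof.** The set $\mathcal Z$ is definable, hence a finite union of locally closed cells [4]. ■

By Wilkie's theorem [24], this includes cones defined using polynomials, $\exp$ and $\log$. Unlike Theorem 3.6, it gives no usable description of $\mathcal C$.

### 4.2 A Nice Cone with No Exact Dual

Let $\vartheta$ be Thomae's function on $[0,1]$. It equals $1/q$ at a fraction $p/q$ in lowest terms, and $0$ at irrational points. The set

$$\Sigma:=\{(1,t,t^2,\zeta):t\in[0,1],\ \zeta\in\{0,\vartheta(t)\}\}$$

is compact, because for each $\epsilon>0$ only finitely many of its points have $\zeta\ge\epsilon$.

**Theorem 4.4** *The closed pointed cone $K=\operatorname{cone}\Sigma\subseteq\mathbb R^4$ is nice and facially exposed. It has no exact dual and no exact alternative.*

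**Proof.** Identify linear functionals with functions $\psi(t)-\beta\zeta$ on $\Sigma$, where $\psi$ is a polynomial of degree at most two. For $r\in[0,1]$, the functional $-\zeta$ is nonnegative on the face exposed by $(t-r)^2$ if and only if $r$ is irrational. By Baire's theorem, the irrationals in $[0,1]$ are not $\sigma$-compact. So part 5 of Theorem 4.2 fails.

Call a face $F$ nice in $K$ if $F^*=K^*+F^\perp$. This property is transitive along chains of faces. It therefore suffices to place each proper face inside a face that is nice in $K$ and is itself a nice cone. Each proper face lies in some $F=K\cap w^\perp$ with $0\ne w=\psi-\beta\zeta\in K^*$. Note that $\psi\ge0$ on $[0,1]$.

*Case $\beta<0$.* Then $F\subseteq F_0:=K\cap\{z_4=0\}$. Setting the last coordinate to zero projects $K$ onto $F_0$, so $F_0$ is nice in $K$. Moreover, $F_0$ is the slice of a semidefinite cone given by $\begin{bmatrix}z_1&z_2\\ z_2&z_3\end{bmatrix}\succeq0$ and $z_2\ge z_3$, so it is a nice cone.

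*Case $\beta>0$.* We have $\psi\ge\beta\vartheta$, so $\psi$ has no rational zero in $[0,1]$. At an irrational zero $r$, the infinitely many fractions with $|r-p/q|<1/q^2$ would give $\beta/q\le\psi(p/q)=O(1/q^2)$, which is impossible. Hence $\psi$ has a positive minimum on $[0,1]$. It follows that $\Sigma\cap F$ is finite and that $w$ is bounded away from zero on $\Sigma\setminus F$. So $F$ is polyhedral and $F^*=K^*+\mathbb Rw$.

*Case $\beta=0$.* The zero set of $\psi$ in $[0,1]$ is empty, a single point $r$, or $\{0,1\}$. In each case $F$ is polyhedral, and in the first case $F=\{0\}$. In the others, $F^*$ is generated modulo $F^\perp$ by the following elements of $K^*$:

- the constant $1$, if $r$ is irrational;
- $\zeta$ and $\vartheta(r)-\zeta+\kappa(t-r)^2$ with $\kappa$ large, if $r$ is rational;
- $t$, $1-t$, $\zeta$ and $1-\zeta$, if the zero set is $\{0,1\}$.

A suitable $\kappa$ exists because only finitely many $t$ have $\vartheta(t)>\vartheta(r)$.

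Thus $K$ is nice, and nice cones are facially exposed [17]. ■

## 5 Conclusion

Facial exposure and niceness do not govern the existence of exact duals. The operator perspective cones can lack both and still have a Ramana dual of polynomial size over their own dual cones. A cone with both properties can have no exact dual that is continuous in the data. For closed pointed convex cones, existence is equivalent to countable piecewise continuity of the normalized optimal value.

Our bounds concern the size of formulations and real number certificates. They do not give polynomial time algorithms or bounds on bit length. We also leave open whether quantum relative entropy programs have an exact dual that avoids the lift to order $n^2$.
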